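# Recovering the Markov graph of RWIG by counting cliques

Claude

*Autonomous unpublished manuscript*

**Abstract**—Shvydun, Almasan and Van Mieghem recover the common policy of stationary walkers in the Random Walkers Induced temporal Graph (RWIG) model from the roots of a polynomial. Their proof evaluates joint clique probabilities as power sums and then invokes the Newton identities. We give a self-contained proof that needs neither step. Up to signs and factorials, the coefficients of the polynomial are the probabilities that no contact lasts for two time slots. Their recursion is the expected value of a clique count, which reduces to $q!=q\,(q-1)!$. We also determine exactly which policies the method returns.

**Index Terms**—Temporal Networks, Markov Process, Random Walks, RWIG, Inverse Problem, Birthday Problem.

## 1 INTRODUCTION

Contact data often record who meets whom, but not where. The RWIG model of Almasan et al. [1] describes such data by independent walkers on a hidden Markov graph, where two walkers are linked whenever they occupy the same state. The inverse problem asks what the contacts reveal about the Markov graph.

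Shvydun, Almasan and Van Mieghem [2] study this problem for walkers with a common transition matrix $P$ and steady-state vector $\tilde s$. Their main recovery result [2, Theorem 4] obtains the numbers $\tilde s_iP_{ij}$ as the roots of a polynomial and arranges them in a matrix by solving a placement problem. The polynomial is derived in three stages: a Hadamard-product formula for joint clique probabilities, its reduction to power sums, and an appeal to the Newton identities. Those identities have several short proofs, by logarithmic differentiation [3], an involution [4], a telescoping sum [5] or the Cayley–Hamilton theorem [6].

We argue on the contact graph itself and borrow two ideas. The first comes from the birthday problem with unequal probabilities, where the probability of no coincidence is a multiple of an elementary symmetric polynomial [7]. Gail et al. [8] compute that probability recursively, and [1, Theorem 2] expands it in clique probabilities by a sum over set partitions. The second is the cancellation between terms of consecutive sizes that underlies [4] and [5], which we express as a count of cliques.

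This note offers:

- a proof of [2, Theorem 4] that uses no external result and never evaluates the joint clique probabilities;
- a converse, which describes all matrices returned by the placement problem;
- a formula for $P$ that needs no placement problem, when other contact probabilities are available and the components of $\tilde s$ are distinct and positive.

Section 2 sets up the model and Section 3 states the results. Section 4 compares the proofs. Appendix A lists the symbols, and Appendices B and C contain the proofs.

## 2 RWIG IN THE STEADY STATE

### 2.1 Walkers and their steps

Let $P$ be an $N\times N$ stochastic matrix and let $\tilde s$ be a $1\times N$ probability vector with $\tilde sP=\tilde s$. The walkers are independent Markov chains with transition matrix $P$ and initial distribution $\tilde s$. Walker $u$ is in state $X_u[k]$ at discrete time $k$. The contact graph $G_k$ links two different walkers $u$ and $v$ if and only if $X_u[k]=X_v[k]$. We do not require $P$ to be irreducible or aperiodic, and $\tilde s$ may have zero or repeated components.

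Fix $k$ and call $Y_u=(X_u[k],X_u[k+1])$ the *step* of walker $u$. There are $n=N^2$ possible steps. The steps of different walkers are independent, with the common distribution
$$
\Pr[Y_u=(i,j)]=\tilde s_iP_{ij}=w_{ij}.
$$
The matrix $W=(w_{ij})=\operatorname{diag}(\tilde s)P$ has row sums $\tilde s_i$ and column sums $\tilde s_j$.

### 2.2 The graph of lasting contacts

Let $H$ consist of the links that belong to both $G_k$ and $G_{k+1}$. Two walkers are linked in $H$ exactly when they take the same step. Hence, $H$ is a disjoint union of cliques.

Throughout, a *clique* is any non-empty set of pairwise linked nodes, maximal or not. We define

- $\sigma_{r,1}$, the probability that $r$ given walkers form a clique in $H$, that is, in both $G_k$ and $G_{k+1}$;
- $d_m$, the probability that $H$ has no link among $m$ given walkers.

In particular, $\sigma_{1,1}=d_0=d_1=1$. These probabilities do not depend on $k$, on the choice of the walkers or on the number of other walkers. We may therefore use as many walkers as needed.

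## 3 RECOVERING THE MARKOV GRAPH

### 3.1 Recovering the matrix $W$ from joint clique probabilities

Call a clique $C$ of a graph *covering* if no link remains after the nodes of $C$ are deleted.

**Lemma 1.** *In a disjoint union of cliques on $m\ge1$ nodes,*
$$
\sum_{C\text{ covering}}(-1)^{|C|}\,|C|!=
\begin{cases}-m,&\text{if the graph has no links},\\ 0,&\text{otherwise.}\end{cases}
\tag{1}
$$

Averaging (1) over $H$ yields the recursion in Theorem 1.

**Theorem 1.** *Given $\tilde s$ and $\sigma_{r,1}$ for $2\le r\le n=N^2$, define $p_n(z)=\sum_{r=0}^n a_rz^r$ by $a_n=1$ and*
$$
a_r=-\frac1{n-r}\sum_{l=r+1}^{n}a_l\,\sigma_{l-r,1},\qquad 0\le r<n.
\tag{2}
$$

1) *The roots $z_1,\dots,z_n$ of $p_n$ are the elements of $W$, counted with multiplicity.*

2) *The positions of the roots in $W$ solve the placement problem*
$$
\begin{cases}
\sum_{r=1}^n x_{ir}z_r=\tilde s_i,\quad \sum_{r=1}^n x_{ir}=N, & 1\le i\le N,\\[3pt]
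\sum_{r=1}^n y_{rj}z_r=\tilde s_j,\quad \sum_{r=1}^n y_{rj}=N, & 1\le j\le N,\\[3pt]
\sum_{i=1}^N x_{ir}=1,\qquad\ \sum_{j=1}^N y_{rj}=1, & 1\le r\le n,
\end{cases}
\tag{3}
$$
*where $x_{ir},y_{rj}\in\{0,1\}$ and $z_r$ is placed at position $(i,j)$ if $x_{ir}=y_{rj}=1$.*

3) *The solutions of (3) that place one root at each position produce exactly the matrices $\operatorname{diag}(\tilde s)P'$, where $P'$ is a stochastic matrix with $\tilde sP'=\tilde s$ and with the given probabilities $\sigma_{2,1},\dots,\sigma_{n,1}$.*

Appendix B proves Lemma 1 and Theorem 1. Parts 1 and 2 are [2, Theorem 4] with one misprint corrected: the recursion is printed there with $\sigma_{l,1}$ in place of $\sigma_{l-r,1}$. Part 3 is the added converse.

**Example 1.** Let $N=2$ and $w_{ij}=1/4$ for all $i,j$. The four roots sum to 1, so $a_3=-1$, in agreement with (2). The unshifted index would give $a_3=-\sigma_{4,1}=-1/64$. Moreover, placing two roots at $(1,1)$ and two at $(2,2)$ solves (3) without filling the matrix. This explains the condition in part 3.

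As noted in [2], the placement problem cannot distinguish $W$ from $W^T$. It can also have further solutions, and by part 3 the given data cannot rule these out.

**Example 2.** The symmetric matrices
$$
\frac1{15}\begin{bmatrix}2&1&1\\1&2&2\\1&2&3\end{bmatrix}
\qquad\text{and}\qquad
\frac1{15}\begin{bmatrix}1&2&1\\2&1&2\\1&2&3\end{bmatrix}
$$
have the same elements and the same vector $\tilde s=\frac1{15}[4\ \ 5\ \ 6]$. Both solve the same placement problem, although they are not related by transposition or by relabelling the states.

### 3.2 Recovering the matrix $W$ without the placement problem

Other contact probabilities can remove the ambiguity. For $0\le\alpha,\beta\le N-1$, choose one walker and two disjoint groups of $\alpha$ and $\beta$ other walkers. Let $F_{\alpha\beta}$ be the probability that the chosen walker is linked to the whole first group in $G_k$ and to the whole second group in $G_{k+1}$. Let $V$ be the $N\times N$ Vandermonde matrix with $V_{\alpha i}=\tilde s_i^{\,\alpha}$.

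**Theorem 2.** *If the components of $\tilde s$ are distinct and positive, then*
$$
W=V^{-1}F\,(V^{-1})^T,\qquad P=\operatorname{diag}(\tilde s)^{-1}W.
\tag{4}
$$

Appendix C proves Theorem 2, which plays no role in the proof of Theorem 1. Formula (4) involves $2N-1$ walkers, whereas (2) involves $N^2$. Vandermonde inversion of moments is a standard device in the identification of mixtures; see, for instance, [9].

## 4 DISCUSSION

The proof in [2] translates contact probabilities into power sums and relies on the theory of symmetric polynomials to convert these into coefficients. That route is short once the Newton identities are granted, but a complete account must add one of the proofs in [3]–[6]. Here both sides of (2) are, up to signs and factorials, probabilities in the single graph $H$, and Lemma 1 relates them directly. No Hadamard products, power sums, derivatives or formal series are needed.

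The Newton identities themselves are not claimed as new. For $P=I$, part 1 of Theorem 1 amounts to those identities for an arbitrary probability vector $\tilde s$. Every proof of the theorem must therefore either cite them or imply them. Ours implies them, and the only cancellation that it uses is $q!=q\,(q-1)!$.

The argument has two by-products. First, equation (5) below gives each coefficient from one observable probability, $a_{n-m}=(-1)^md_m/m!$, so the polynomial can be formed without any recursion. Second, the proof of part 1 applies unchanged to $X_u[k]$, $G_k$ and $N$ in place of $Y_u$, $H$ and $n$. It then recovers the components of $\tilde s$ from the clique probabilities of $G_k$, as in [2, Section 3.3].

As in [2, Theorem 4], all probabilities are assumed to be known exactly. We have not compared the accuracy of (2), (4) and (5) when the probabilities are estimated from a finite contact sequence.

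## APPENDIX A: SYMBOLS

| Symbol | Meaning |
|---|---|
| $N$, $n=N^2$ | number of states, number of possible steps |
| $P$, $\tilde s$ | common transition matrix and steady-state vector |
| $Y_u$ | step of walker $u$ from time $k$ to time $k+1$ |
| $W$ | matrix of step probabilities $w_{ij}=\tilde s_iP_{ij}$ |
| $H$ | graph of the links common to $G_k$ and $G_{k+1}$ |
| $\sigma_{r,1}$ | probability that $r$ given walkers form a clique in $H$ |
| $d_m$ | probability that $H$ has no link among $m$ given walkers |

## APPENDIX B: PROOF OF THE RECOVERY THEOREM

### B.1 Proof of Lemma 1

If there are no links, the covering cliques are the $m$ single nodes, and the sum is $-m$. If two components contain links, no clique is covering, because a clique lies within one component. If exactly one component contains links and it has $q\ge2$ nodes, the covering cliques are that component and its $q$ subsets of size $q-1$. The sum is then $(-1)^q\big(q!-q\,(q-1)!\big)=0$. $\square$

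### B.2 Proof of Theorem 1

**1)** There is no link in $H$ among $m$ walkers exactly when they take $m$ different steps. Each set $S$ of $m$ steps can be assigned to the walkers in $m!$ ways, so $d_m=m!\sum_{|S|=m}\prod_{(i,j)\in S}w_{ij}$. Multiplying out gives
$$
\prod_{i,j=1}^N(z-w_{ij})=\sum_{r=0}^n b_rz^r,
\qquad b_{n-m}=\frac{(-1)^md_m}{m!}.
\tag{5}
$$

Restrict $H$ to $m$ walkers, where $1\le m\le n$. A given set of $c\ge1$ of them is a covering clique if and only if it is a clique and there is no link among the other $m-c$. These two events concern disjoint sets of walkers, so they occur together with probability $\sigma_{c,1}d_{m-c}$. The expectation of (1) is therefore
$$
\sum_{c=1}^m\binom mc(-1)^c\,c!\;\sigma_{c,1}\,d_{m-c}=-m\,d_m .
$$
Multiplication by $(-1)^m/m!$ turns this into
$$
\sum_{c=1}^m\sigma_{c,1}\,b_{n-m+c}=-m\,b_{n-m},
$$
which is recursion (2) with $r=n-m$ and $l=r+c$. Since $b_n=1=a_n$, we have $b_r=a_r$ for all $r$. Thus $p_n$ is the product in (5).

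**2)** By part 1, there is a bijection $r\mapsto(i_r,j_r)$ onto the positions of $W$ with $z_r=w_{i_rj_r}$. Set $x_{i_rr}=y_{rj_r}=1$ for each $r$, and set all other variables to 0. The equations in (3) then state that row $i$ has $N$ elements with sum $\tilde s_i$, that column $j$ has $N$ elements with sum $\tilde s_j$, and that each element lies in one row and one column. All of these hold for $W$.

**3)** A matrix $P'$ with the given data has the same polynomial $p_n$. Parts 1 and 2, applied to $P'$, show that $\operatorname{diag}(\tilde s)P'$ arises from a solution of (3) with one root at each position.

Conversely, such a solution gives a non-negative matrix $W'$ whose row sums and column sums are the components of $\tilde s$. Put $P'_{ij}=w'_{ij}/\tilde s_i$ if $\tilde s_i>0$, and take any probability vector as row $i$ of $P'$ otherwise. Then $P'$ is stochastic, $W'=\operatorname{diag}(\tilde s)P'$ and $\tilde sP'=\tilde s$. Since $W'$ is a rearrangement of $W$, the two step distributions differ only by a renaming of the $n$ steps. The graph $H$ records only which steps are equal, so its distribution, and hence every $\sigma_{r,1}$, is the same for $P'$ and $P$. $\square$

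## APPENDIX C: PROOF OF THEOREM 2

The chosen walker takes step $(i,j)$ with probability $w_{ij}$. Independently, the whole first group is in state $i$ at time $k$ with probability $\tilde s_i^{\,\alpha}$, and the whole second group is in state $j$ at time $k+1$ with probability $\tilde s_j^{\,\beta}$. Hence,
$$
F_{\alpha\beta}=\sum_{i,j=1}^N\tilde s_i^{\,\alpha}\,w_{ij}\,\tilde s_j^{\,\beta},
$$
that is, $F=VWV^T$. The determinant $\det V=\prod_{i<j}(\tilde s_j-\tilde s_i)$ is non-zero and every $\tilde s_i$ is positive, which gives (4). $\square$
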